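\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[height=9.5in,width=7in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}

\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\Remark}{\medskip\noindent{\bf Remark:} }
\newcommand{\QED}{\hfill\rule{6pt}{6pt}\bigskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\begin{document}

\title{Spectra of Multidimensional Toeplitz Matrices\\ with Arbitrary Boundary Layers}
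\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which spectra a large lattice matrix in dimension $d\ge2$ can have when its boundary conditions are left free. The matrix has constant complex scalar coefficients and a finite stencil that surrounds the origin, and it acts on the lattice points of a convex domain dilated by $n$. A \emph{boundary condition} is any complex modification of bounded norm in a layer of depth $o(n)$. We show that a bounded sequence of lists of numbers is \emph{exactly} the sequence of spectra for some boundary condition if and only if the logarithmic potential of each of its limit distributions is at most that of the periodic problem. For boundary conditions that are \emph{local}, in a sense that allows couplings of length $o(n)$, the same holds with the periodic potential replaced by the minimum of the Ronkin function. Both statements fail in dimension one.

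We apply this to the method of periodic boundary conditions. If the periodic spectrum has positive area, some boundary condition moves a positive fraction of all eigenvalues to a single point. We also find all possible limits of the real part of the leading eigenvalue, and give complex symmetric lattices that are unstable under periodic boundary conditions and stable under local ones.
\end{abstract}

\section{Introduction}\label{chap:intro}

We consider complex matrices of the form
\begin{equation}\label{eq:A}
A_n=T_n+B_n,\qquad T_n(x,y)=a_{y-x},\qquad x,y\in\Lambda_n=n\Omega\cap\Z^d .
\end{equation}
Throughout, $d\geq2$, and $\Omega\subset\R^d$ is a bounded open convex set containing $0$. The stencil $S=\{k\in\Z^d: a_k\ne0\}$ is finite, and $0$ is an interior point of its convex hull. We write $N=|\Lambda_n|$ and $a(z)=\sum_k a_kz^k$. The multilevel Toeplitz matrix $T_n$ describes the interactions in the bulk, and $B_n$ describes what is done at the boundary.

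\begin{defn}\label{def:bc}
A sequence $B_n$ is a \underline{boundary condition} if $\sup_n\|B_n\|<\infty$ and there is a depth $w_n=o(n)$ such that $B_n(x,y)=0$ unless both $x$ and $y$ are within $w_n$ of $\partial(n\Omega)$. It is \underline{local} if in addition there are radii $r_n(x)\ge0$ such that
\[
\max_x r_n(x)=o(n),\qquad \sum_x r_n(x)=o(n^d),\qquad B_n(x,y)=0\ \text{ if }\ |x-y|>r_n(x)+r_n(y).
\]
\end{defn}

Dirichlet, Neumann and Robin conditions are local, as is every bounded modification of fixed depth and range. Periodic conditions on a box are a boundary condition, but not a local one.

Matrices like (\ref{eq:A}) describe crystals, arrays of coupled oscillators, and discretized partial differential equations. It is customary to compute with periodic boundary conditions and to trust that the choice does not matter. Veerman, Hammond and Baldivieso \cite{VHB} examined this custom for tridiagonal matrices whose first and last rows are arbitrary. They found that at most four \emph{special} eigenvalues are sensitive to those rows, while the other, \emph{regular}, eigenvalues hardly move. They noted that their analysis extends to Kronecker sums on rectangles, and they asked about the foundation of the periodic method, in particular for the leading eigenvalues.

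Here we find everything that boundary conditions in the sense of Definition \ref{def:bc} can do to the spectrum when $d\geq 2$. Let $d\theta$ be normalized Haar measure on the torus $\T^d$ and put
\begin{equation}\label{eq:R}
R(\lambda,\mu)=\int_{\T^d}\log\big|\lambda-a(e^{\mu+i\theta})\big|\,d\theta,\qquad \lambda\in\mathbb{C},\ \mu\in\R^d .
\end{equation}
Prescribe, for each $n$, a list of $N$ numbers in a fixed disc. Our main result (Theorem \ref{thm:main}) says that these lists are the spectra of $A_n$ for some boundary condition if and only if each of their limit distributions $\nu$ satisfies
\begin{equation}\label{eq:ineq}
\int\log|\lambda-\zeta|\,d\nu(\zeta)\le R(\lambda,\mu)\qquad\text{for all }\lambda
\end{equation}
with $\mu=0$. They are the spectra for some local boundary condition if and only if (\ref{eq:ineq}) holds for all $\mu$. Subject to this inequality, every one of the $N$ eigenvalues can be placed exactly, although only $o(N)$ rows of the matrix are changed. The boundary conditions that achieve this are complex, non-symmetric and finely tuned, and their depth and range grow with $n$. The remarks after Theorem \ref{thm:main} show that this growth is unavoidable.

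Earlier work concerns either cases where the limit distribution is unique or particular boundary conditions. Ledermann \cite{Ledermann} justified the periodic method for the eigenvalue distribution of symmetric matrices. Non-symmetric perturbations of a symmetric bulk are treated in \cite{GS}, and Toeplitz matrices whose symbol has a range with empty interior and connected complement in \cite{Tilli}. For $d=1$ and $B_n=0$ the limit was found by Schmidt and Spitzer \cite{SS} and Hirschman \cite{Hirschman}. For $d\ge2$, Zhang, Yang and Fang \cite{ZYF} argued that the boundary matters exactly when the periodic spectrum has positive area. Wang, Song and Wang \cite{WSW} proposed $\min_\mu R$ as the limiting potential for generic shapes or random boundaries. The dependence on the shape is studied in \cite{XXH}; see also \cite{PIBB}. We know of no earlier description of the set of all spectra, or of all limit distributions.

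The necessity of (\ref{eq:ineq}) is a standard argument of Szeg\H{o} type, and the new part is sufficiency. For it we borrow two ideas. The first is that a small Gaussian perturbation keeps determinants from being small, as in \cite{Sniady}. The second is the pole placement of Brasch and Pearson \cite{BP}, who attach to a linear system an auxiliary one whose size is governed by the controllability index. In our case that index is $O(n)$, which is $o(N)$ precisely when $d\ge2$. The work lies in keeping the norm bounded and the couplings local.

The paper is organized as follows. Section \ref{chap:potentials} introduces the two potentials and bounds determinants from above. Section \ref{chap:minors} shows that boundary conditions attain these bounds. In Section \ref{chap:regular} we construct \emph{regular} boundary conditions, whose eigenvalues are well separated. In Section \ref{chap:special} we modify them into \emph{special} ones with prescribed eigenvalues. The main theorem is in Section \ref{chap:spectrum} and the applications are in Section \ref{chap:applications}.

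\section{The Associated Potentials}\label{chap:potentials}

\begin{defn}
The \underline{potential} of a compactly supported probability measure $\nu$ on $\mathbb C$ is $U^\nu(\lambda)=\int\log|\lambda-\zeta|\,d\nu(\zeta)$. The potentials \underline{associated to $a$} are
\[
U_\per(\lambda)=R(\lambda,0)\qquad\text{and}\qquad U_\loc(\lambda)=\min_{\mu\in\R^d}R(\lambda,\mu).
\]
A \underline{limit distribution} of a sequence of lists is a weak limit of a subsequence of their normalized counting measures.
\end{defn}

Thus $U_\per$ is the potential of the distribution $\nu_\per$ of $a(e^{i\theta})$, which is the limit for periodic boundary conditions. We treat two cases in parallel. In the \emph{general case} $U=U_\per$ and all boundary conditions are allowed. In the \emph{local case} $U=U_\loc$ and only local ones are allowed.

\Remark The function $R(\lambda,\cdot)$ is the Ronkin function of $\lambda-a$. It is convex, and $R(\lambda,\mu)\ge\log|a_k|+k\cdot\mu$ for each vertex $k$ of the convex hull of $S$ \cite{PR}. It is jointly continuous in $(\lambda,\mu)$, because the Mahler measure of a polynomial of bounded degree is continuous in the coefficients \cite{Boyd}. By our hypothesis on $S$, $R\to\infty$ as $|\mu|\to\infty$, uniformly in $\lambda$. So the minimum is attained, and $U$ is continuous in both cases.

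\begin{lem}\label{lem:outside}
If $U^\nu\le U^{\nu'}$, then $U^\nu=U^{\nu'}$ on the unbounded component $G$ of $\mathbb C\setminus\supp\nu'$, and $\nu(G)=0$.
\end{lem}

\Proof The difference $U^\nu-U^{\nu'}$ is subharmonic and nonpositive on $G\cup\{\infty\}$ and vanishes at $\infty$. By the maximum principle it vanishes on $G$. Hence $U^\nu$ is harmonic there. \QED

For a square matrix $M$ and index sets with $|I|=|J|$, let $M[I,J]$ be the determinant that remains after the rows $I$ and the columns $J$ are deleted. For a real function $h$ of the sites put $M^h(x,y)=M(x,y)e^{h(y)-h(x)}$ and $h(I)=\sum_{x\in I}h(x)$. Then
\begin{equation}\label{eq:gauge}
M^h[I,J]=M[I,J]\,e^{h(I)-h(J)} .
\end{equation}
We write $M^\mu$ when $h(x)=\mu\cdot x$. The Frobenius norm is denoted by $\|\cdot\|_F$.

\begin{lem}\label{lem:szego}
Let $V\subset\R^d$ be bounded, with boundary of measure zero. Let $\lambda_n\to\lambda$, and let $M_n(x,y)=\lambda_n\delta_{xy}-a_{y-x}$ on $nV\cap\Z^d$. Let $f\in C^1(\R^d)$ and $h(x)=nf(x/n)$. If $\|Y_n-M_n^h\|_F^2=o(n^d)$ and $|I_n|=|J_n|=o(n^d)$, then
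\[
\limsup_{n\to\infty}\ n^{-d}\log\big|Y_n[I_n,J_n]\big|\le\int_VR(\lambda,\nabla f(\xi))\,d\xi .
\]
\end{lem}

\Proof Replace the rows $I_n$ and the columns $J_n$ of $Y_n$ by zeros, and insert a permutation matrix where they cross. This preserves the hypothesis, so we may take $I_n$ and $J_n$ to be empty.

For $\eta>0$ the function $\varphi(s)=\frac12\log(\eta+s^2)$ is Lipschitz, and $\log|\det Y_n|\le\sum_j\varphi(s_j(Y_n))$, where the $s_j$ are the ordered singular values. By Mirsky's inequality $\sum_j(s_j(Y)-s_j(Y'))^2\le\|Y-Y'\|_F^2$, this sum changes by $o(n^d)$ if $Y_n$ is replaced by $M_n^h$.

The matrices $M^h_n$ have bounded norm and range. Near the site $x$ their entries agree, up to a uniform $o(1)$, with those of the Toeplitz matrix with symbol $\lambda-a(e^{\nabla f(x/n)+i\theta})$. Hence
\[
n^{-d}\sum_j\psi(s_j(M^h_n))\to\int_V\int_{\T^d}\psi\big(|\lambda-a(e^{\nabla f(\xi)+i\theta})|\big)\,d\theta\, d\xi
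\]
when $\psi$ is an even polynomial, and so also for $\psi=\varphi$. Now let $\eta$ decrease to $0$. \QED

\begin{prop}\label{prop:upper}
In both cases, every allowed boundary condition satisfies
\[
|\det(\lambda-A_n)|\le e^{NU(\lambda)+o(N)}
\]
uniformly on compact sets. Every limit distribution $\nu$ of the eigenvalues satisfies $U^\nu\le U$.
\end{prop}

\Proof Since $U$ is continuous, it suffices to prove the bound along sequences $\lambda_n\to\lambda$. The matrix $B_n$ has bounded norm and rank $o(N)$, so $\|B_n\|_F^2=o(N)$. The general case is now Lemma \ref{lem:szego} with $f=0$.

In the local case let $\mu$ minimize $R(\lambda,\cdot)$. Let $Z$ be diagonal with entries $e^{-|\mu|r_n(x)}$, and put $Y_n=Z(\lambda_n-A_n)^\mu Z$. The entries of $ZB_n^\mu Z$ are no larger in modulus than those of $B_n$, and $\|1-Z\|_F^2\le|\mu|\sum r_n(x)=o(N)$. So Lemma \ref{lem:szego} applies to $Y_n$ with $f(\xi)=\mu\cdot\xi$. Since $\det Z=e^{-o(N)}$, the bound follows.

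Along a subsequence with limit distribution $\nu$, the functions $N^{-1}\log|\det(\lambda-A_n)|$ tend to $U^\nu$ in $L^1_{\rm loc}$. Thus $U^\nu\le U$ almost everywhere, and then everywhere by the sub-mean value property. \QED

\section{Large Minors}\label{chap:minors}

Let $r_0=\max_{k\in S}|k|$, and let $\Sigma_n$ consist of the sites of $\Lambda_n$ within $r_0$ of $\partial(n\Omega)$. Then $|\Sigma_n|=O(n^{d-1})$. In the next three lemmas we fix a sequence $\lambda_n\to\lambda$ and write $M=\lambda_n-T_n$ and $R(\mu)=R(\lambda,\mu)$. A \emph{pair} $(I,J)$ consists of two subsets of $\Sigma_n$ of equal size.

\begin{lem}\label{lem:minor}
For each $\mu$ there are pairs $(I_n,J_n)$ with $\log|M^\mu[I_n,J_n]|\ge NR(\mu)-o(N)$.
\end{lem}

\Proof Choose an integer $b$ with $\overline\Omega\subset(-b,b)^d$, and let $L=2bn$. On the lattice points of $[-bn,bn)^d$, let $C_\theta$ be the operator with symbol $\lambda_n-a(e^\mu z)$ and twisted periodic conditions $u(x+Le_j)=e^{i\theta_j}u(x)$. Its eigenvalues are $\lambda_n-a(e^{\mu+i(2\pi j+\theta)/L})$ for $j\in\{1,\dots,L\}^d$. The mean of $\log|\det C_\theta|$ over $\theta$ is therefore $L^dR(\lambda_n,\mu)$. Fix $\theta$ for which it is at least that large.

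Write $C_\theta=(M^\mu\oplus C')+W$, where $C'$ acts on the sites outside $\Lambda_n$ and $W$ holds the $O(n^{d-1})$ bounded entries that cross the boundary. Expand the determinant in the minors of $W$. There are $e^{O(n^{d-1})}$ nonzero terms. Each is the product of a minor of $W$, of size at most $e^{O(n^{d-1})}$, a minor $M^\mu[I,J]$ for some pair, and a minor of $C'$ with $O(n^{d-1})$ rows and columns deleted. By Lemma \ref{lem:szego} the last factor is at most $\exp((L^d-N)R(\mu)+o(N))$. The largest term gives the required pair. \QED

To recover such a minor from a boundary condition we must couple $I$ to $J$. For a local boundary condition, $I$ must therefore be close to $J$. To arrange this we study
\[
F(h)=\frac12\log\sum_{(I,J)}\big|M^h[I,J]\big|^2 ,
\]
where the sum is over all pairs. It has at most $4^{|\Sigma_n|}=e^{o(N)}$ terms. Adding a constant to $h$ does not change $F$.

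\begin{lem}\label{lem:jensen}
For each $K$ we have $F(h)\ge NU_\loc(\lambda)-o(N)$, uniformly over all $h$ with Lipschitz constant $\Lip(h)\le K$.
\end{lem}

\Proof Let $\mu$ be a point where the convex function $R$ is differentiable, and take $(I_n,J_n)$ from Lemma \ref{lem:minor}. Define signed measures of bounded total variation by
\[
\sigma_n(f)=n^{1-d}\Big(\sum_{x\in I_n}f(x/n)-\sum_{x\in J_n}f(x/n)\Big).
\]
For $f\in C^1$ and $t\in\R$, apply Lemma \ref{lem:szego} to the function $\mu\cdot\xi+tf(\xi)$ and use (\ref{eq:gauge}). This gives
\[
\limsup_{n\to\infty}\ t\,\sigma_n(f)\le\int_\Omega\big(R(\mu+t\nabla f)-R(\mu)\big)\,d\xi .
\]
Divide by $|t|$ and let $t\to0$ from either side. We obtain
\begin{equation}\label{eq:flux}
\sigma_n(f)\to\nabla R(\mu)\cdot\int_\Omega\nabla f\,d\xi .
\end{equation}
By mollification, (\ref{eq:flux}) holds for all Lipschitz $f$.

Now let $h_n$ be any sequence with $\Lip(h_n)\le K$ and $h_n(0)=0$. Write $h_n(x)=nf_n(x/n)$ with $f_n$ $K$-Lipschitz on $\R^d$. Every subsequence has a further subsequence along which $f_n\to f$ locally uniformly. Let $\bar\mu$ be the mean of $\nabla f$ over $\Omega$. Keeping only the term $(I_n,J_n)$ of $F$, we find from (\ref{eq:gauge}) and (\ref{eq:flux}) that along this subsequence
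\[
\liminf\ F(h_n)/N\ \ge\ R(\mu)+\nabla R(\mu)\cdot(\bar\mu-\mu).
\]
Let $\mu\to\bar\mu$ through points of differentiability. The gradients stay bounded, so the right side tends to $R(\bar\mu)\ge U_\loc(\lambda)$. \QED

\begin{lem}\label{lem:matching}
There are pairs $(I_n,J_n)$ and bijections $\pi_n:I_n\to J_n$ such that
\[
\log|M[I_n,J_n]|\ge NU_\loc(\lambda)-o(N)\qquad\text{and}\qquad\sum_{x\in I_n}|x-\pi_n(x)|=o(N).
\]
\end{lem}

\Proof Let $h_0(x)=\mu\cdot x$, where $\mu$ minimizes $R$. Lemma \ref{lem:szego} gives $F(h_0)\le NU_\loc(\lambda)+o(N)$. By Lemma \ref{lem:jensen} there are positive $\epsilon_n\to0$ such that $F(h)\ge F(h_0)-\epsilon_nN$ on the ball $\Lip(h-h_0)\le1$. As in Ekeland's variational principle, let $h$ minimize
\[
F(h)+2\epsilon_nN\Lip(h-h_0)
\]
on that ball. Comparison with $h_0$ shows that $\Lip(h-h_0)\le\frac12$, so $h$ is an interior point. Choose a random pair with probability proportional to $|M^h[I,J]|^2$. Differentiating $F$ at $h$ in the direction $g$ gives
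\begin{equation}\label{eq:mean}
\big|\mathbb E\,(g(I)-g(J))\big|\le2\epsilon_nN\qquad\text{if }\Lip(g)\le1 .
\end{equation}

Next we bound the variance. Adjoin to $M$ the unit columns $e_x$, $x\in\Sigma_n$. Up to sign, the numbers $M[I,J]$ are those maximal minors of the enlarged matrix that use all columns of $M$ outside $\Sigma_n$. The same holds for $M^h$. These columns are independent, since some minor is nonzero. Passing to the quotient by their span, we see that the $M^h[I,J]$ are, up to signs and a common factor, the maximal minors of a $|\Sigma_n|$ by $2|\Sigma_n|$ matrix. By the Cauchy--Binet formula the random set of columns $(\Sigma_n\setminus J)\sqcup I$ is determinantal, and its kernel is an orthogonal projection $P$ of rank $|\Sigma_n|$ (see \cite{Lyons}). Regard $g$ as a diagonal matrix on the two copies of $\Sigma_n$. If $\Lip(g)\le1$ and $g(0)=0$, then
\begin{equation}\label{eq:var}
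\operatorname{Var}(g(I)-g(J))=\tr(g^2P)-\tr(gPgP)\le|\Sigma_n|\max|g|^2=O(n^{d+1})=o(N^2).
\end{equation}

For each $\eta>0$, these functions $g$ have an $\eta n$-net in the supremum norm whose size is bounded independently of $n$. Changing $g$ by $\eta n$ changes $g(I)-g(J)$ by $O(\eta N)$. So by (\ref{eq:mean}), (\ref{eq:var}) and Chebyshev's inequality,
\[
N^{-1}\sup_{\Lip(g)\le1}\big(g(I)-g(J)\big)\to0\qquad\text{in probability.}
\]
By Kantorovich--Rubinstein duality, the supremum is the least value of $\sum|x-\pi(x)|$ over bijections $\pi:I\to J$. Also, with probability at least $\frac12$ we have $|M^h[I,J]|^2\ge\frac12\,4^{-|\Sigma_n|}e^{2F(h)}$. Choose pairs with both properties. Then $h(I)-h(J)=o(N)$, and (\ref{eq:gauge}) and Lemma \ref{lem:jensen} finish the proof. \QED

Fix an integer $c$ so large that $c\,\Omega$ contains the ball of radius $2\sqrt d$ about $0$, and put
\[
O_n=\Lambda_n\setminus\Lambda_{n-c},\qquad \Gamma_n=O_n\cup\Sigma_{n-c}.
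\]
The set $\Gamma_n$ has bounded depth and contains $\Sigma_n$. For each $\eta>0$ and large $n$, every ball of radius $\eta n$ centered on $\partial(n\Omega)$ contains at least $c_\eta n^{d-1}$ sites of $O_n$, where $c_\eta>0$.

In the general case, let $\mathcal B_n$ be the space of all matrices supported on $\Gamma_n\times\Gamma_n$. In the local case, let it consist of those whose entries also vanish for $|x-y|>\eta_nn$, where $\eta_n\to0$ is chosen below. In both cases any sequence $B_n\in\mathcal B_n$ of bounded norm is an allowed boundary condition. Let $\Delta$ be the disc $|\lambda|\le\max_{\T^d}|a|+2$.

\begin{prop}\label{prop:lower}
If $\eta_n\to0$ slowly enough, then in both cases, uniformly for $\lambda\in\Delta$,
\[
\max\big\{|\det(\lambda-T_n-B)|:\ B\in\mathcal B_n,\ \|B\|\le1\big\}\ \ge\ e^{NU(\lambda)-o(N)} .
\]
\end{prop}

\Proof By compactness and the continuity of $U$ we may again work along $\lambda_n\to\lambda$. Let $P$ be the matrix of a bijection $\pi:I\to J$, so that $P(x,\pi(x))=1$ and all other entries vanish. The coefficient of $t^{|I|}$ in the polynomial $\det(M-tP)$ is $\pm M[I,J]$. So for some $|t|=1$ we have $|\det(M-tP)|\ge|M[I,J]|$. With Lemma \ref{lem:minor} for $\mu=0$, this proves the general case.

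In the local case it suffices, by a diagonal argument, to treat a fixed $\eta_n=\eta>0$. Apply Lemma \ref{lem:matching} on $\Lambda_{n-c}$. Only $o(n^{d-1})$ sites $x\in I$ have $|x-\pi(x)|>\eta n$. Since $\partial\Omega$ is connected, each of these can be joined to $\pi(x)$ by a bounded number of steps of length at most $\eta n$ through sites of $O_n$. At every step we have at least a constant times $n^{d-1}$ choices, so all the sites used can be taken distinct. Send each site of such a path to the next one, and fix the unused sites of $O_n$. We get a bijection $I\cup O_n\to J\cup O_n$ that moves no site by more than $\eta n$. The minor $M[I\cup O_n,J\cup O_n]$ is the one given by Lemma \ref{lem:matching}, and we conclude as before. \QED

\section{Regular Boundary Conditions}\label{chap:regular}

The matrix $B$ of Proposition \ref{prop:lower} depends on $\lambda$. We now show that a random matrix serves all $\lambda$ at once.

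\begin{defn}
A sequence $B_n\in\mathcal B_n$ with $\|B_n\|\le1$ is \underline{regular} if $p_n(\lambda)=\det(\lambda-T_n-B_n)$ satisfies
\[
|p_n'(\zeta)|\ge e^{NU(\zeta)-o(N)}
\]
uniformly over all its zeros $\zeta$. In particular, the eigenvalues are simple for large $n$.
\end{defn}

\begin{theo}\label{thm:regular}
Regular boundary conditions exist in both cases.
\end{theo}

\Proof Let the free entries of $B\in\mathcal B_n$ be independent centered complex Gaussians of variance $\tau^2=|\Gamma_n|^{-3}$. Then $\|B\|\le\|B\|_F\le1$ with probability tending to $1$.

The determinant is an affine function $\beta+\alpha\cdot\xi$ of each row $\xi$ of $B$. Because $|z|^{-3/2}$ is locally integrable in $\mathbb C$, there is an absolute constant $C$ such that for every fixed row $\xi_0$ of norm at most $1$
\[
\mathbb E\,|\beta+\alpha\cdot\xi|^{-3/2}\le C\,(|\beta|+\tau\|\alpha\|)^{-3/2}\le C\tau^{-3/2}\,|\beta+\alpha\cdot\xi_0|^{-3/2}.
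\]
Replace the rows of $B$, one at a time, by those of the maximizer in Proposition \ref{prop:lower}. The total loss is $(C\tau^{-3/2})^{|\Gamma_n|}=e^{o(N)}$. Integrating over $\lambda$ with respect to area, we get
\begin{equation}\label{eq:moment}
\mathbb E\int_\Delta\bigg(\frac{e^{NU(\lambda)}}{|p_n(\lambda)|}\bigg)^{3/2}d^2\lambda\le e^{o(N)} .
\end{equation}

Fix $\epsilon>0$. Suppose that $\|B\|\le1$ and that some zero $\zeta$ has $|p_n'(\zeta)|\le e^{N(U(\zeta)-\epsilon)}$. Proposition \ref{prop:upper} holds for every sequence in the unit balls of the $\mathcal B_n$, and hence uniformly on those balls. With Cauchy's estimate on circles of radius $1/n$, it gives $|p_n''|\le e^{NU(\zeta)+o(N)}$ on the disc of radius $e^{-\epsilon N}$ about $\zeta$. This disc lies in $\Delta$, and on it Taylor's formula gives
\[
|p_n(\lambda)|\le e^{N(U(\lambda)-2\epsilon)+o(N)} .
\]
So the integral in (\ref{eq:moment}) is at least $e^{-2\epsilon N}e^{3\epsilon N-o(N)}$. By Markov's inequality the probability of this tends to $0$. Now let $\epsilon\to0$ slowly with $n$. \QED

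\Remark By (\ref{eq:moment}), Jensen's inequality and Proposition \ref{prop:upper}, $N^{-1}\log|p_n|\to U$ in $L^1(\Delta)$ in probability. In the local case this confirms the potential proposed in \cite{WSW} for these particular random boundary conditions, which have fixed depth and range $o(n)$.

\section{Special Boundary Conditions}\label{chap:special}

We now put a regular boundary condition on a slightly smaller domain, and use the remaining sites to move the eigenvalues. In this section $n/2\le n'<n$. We write $A$ for the matrix on $\Lambda_{n'}$ with a regular boundary condition $B$, and we put $p=p_{n'}$, $\Gamma=\Gamma_{n'}$ and $N'=|\Lambda_{n'}|$. Fix $\rho\ge\max_{\T^d}|a|+1$, so that $\|A\|\le\rho$. The norm of a polynomial is the sum of the norms of its coefficients.

\begin{lem}\label{lem:march}
There is an integer $m=O(n)$ such that every vector $v$ can be written as $v=\sum_{i=0}^mA^iv_i$, where the $v_i$ are supported on $\Gamma$ and $\sum\|v_i\|\le e^{O(n)}\|v\|$. Every eigenvector $u$ of $A$ satisfies $\|u\|\le e^{O(n)}\|u|_\Gamma\|$. The constants depend only on $a$ and $\Omega$.
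\end{lem}

\Proof Choose a vertex $k_0$ of the convex hull of $S$ and a vector $\xi$ such that $\xi\cdot k_0\le\xi\cdot k-1$ for all other $k\in S\cup\{0\}$. Call $\xi\cdot x$ the height of $x$. If $x\in\Lambda_{n'}\setminus\Gamma$, then $y=x+k_0$ lies in $\Lambda_{n'}$ and
\[
a_{k_0}e_x=Ae_y-Be_y-\sum_{k\ne k_0}a_ke_{y-k},
\]
where terms outside $\Lambda_{n'}$ are omitted. The vector $Be_y$ is supported on $\Gamma$ and has norm at most $1$. The sites $y$ and $y-k$ are lower than $x$ by at least $1$. The heights range over an interval of length $O(n)$, so induction on the height proves the first claim.

The same argument applies to $A^T$. If $e_x=\sum(A^T)^iv_i$ and $Au=\zeta u$, then $u(x)=\sum\zeta^iv_i^Tu$. This gives the second claim. \QED

\begin{prop}\label{prop:feedback}
For each $n$ let $q_0$ be monic of degree $N'$ with zeros in $|\lambda|\le\rho$. Suppose that all limit distributions $\nu$ of these zeros satisfy $U^\nu\le U$. Then there are positive numbers $E_n=o(N)$ such that the following holds for large $n$. Let $q_1$ be any monic polynomial of degree $\ell\ge2m$ with zeros in $|\lambda|\le\rho$. Then there are a unit vector $\omega$ and a vector polynomial $X$ of degree at most $m$, both supported on $\Gamma$, and a monic polynomial $\chi$ of degree $\ell$, such that
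\begin{equation}\label{eq:closed}
\chi(\lambda)\,\det\Big(\lambda-A-\frac{X(\lambda)\,\omega^T}{\chi(\lambda)}\Big)=q_0(\lambda)\,q_1(\lambda).
\end{equation}
Moreover $\|X\|\le(2\rho)^\ell e^{E_n}$, and the zeros of $\chi$ have modulus at most $16\rho^2e^{4E_n/\ell}$.
\end{prop}

\Proof Let $\zeta_j$ be the eigenvalues of $A$ and $u_j$ unit eigenvectors. A uniformly random unit vector $\omega$ on $\Gamma$ satisfies $|\omega^Tu_j|\ge N^{-2}\|u_j|_\Gamma\|$ for all $j$ with positive probability. Fix such an $\omega$. By Lemma \ref{lem:march}, $|\omega^Tu_j|\ge e^{-O(n)}$. Put $q=q_0q_1$ and
\[
v=-\sum_j\frac{q(\zeta_j)}{p'(\zeta_j)\;\omega^Tu_j}\;u_j .
\]
Write $v=\sum A^iv_i$ as in Lemma \ref{lem:march}, and define
\[
X(\lambda)=\sum_{i=0}^m\lambda^iv_i,\qquad \chi(\lambda)=\frac{q(\lambda)}{p(\lambda)}+\omega^T(\lambda-A)^{-1}X(\lambda).
\]
The difference between $(\lambda-A)^{-1}X(\lambda)$ and $(\lambda-A)^{-1}v$ is a polynomial of degree less than $m$. The residue of $\omega^T(\lambda-A)^{-1}v$ at $\zeta_j$ is $-q(\zeta_j)/p'(\zeta_j)$, which cancels that of $q/p$. So $\chi$ is a monic polynomial of degree $\ell$. The left side of (\ref{eq:closed}) equals $p\,(\chi-\omega^T(\lambda-A)^{-1}X)=q$.

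It remains to prove the bounds. If probability measures $\nu_n$ on a fixed disc tend to $\nu$ and $\lambda_n\to\lambda$, then $\limsup U^{\nu_n}(\lambda_n)\le U^\nu(\lambda)$, because the logarithmic kernel is upper semicontinuous. Hence $|q_0|\le e^{N'U+o(N)}$ uniformly on $|\lambda|\le\rho$. By regularity, $|q_0(\zeta_j)/p'(\zeta_j)|\le e^{o(N)}$. Since $|q_1(\zeta_j)|\le(2\rho)^\ell$ and $n=o(N)$, we get the bound on $X$, with $E_n$ independent of $q_1$.

By Lemma \ref{lem:outside}, $\log|q_0|=N'U_\per+o(N)$ uniformly on the circle $|\lambda|=2\rho$. By Proposition \ref{prop:upper}, $\log|p|\le N'U_\per+o(N)$ there. After increasing $E_n$, the minimum principle gives $|q_0/p|\ge e^{-E_n}$ for all $|\lambda|\ge2\rho$. A zero of $\chi$ in that region therefore satisfies
\[
e^{-E_n}(|\lambda|/2)^\ell\le|q/p|=\big|\omega^T(\lambda-A)^{-1}X\big|\le(2\rho)^\ell e^{E_n}|\lambda|^{\ell/2},
\]
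which is the last claim. \QED

We will realize the rational matrix $X\omega^T/\chi$ as a Schur complement.

\begin{defn}
Let $\chi(\lambda)=\prod_{j=1}^\ell(\lambda-\alpha_j)$ and $\gamma\ge1$. A \underline{chain} with polynomial $\chi$ and gain $\gamma$ is the lower bidiagonal matrix $H$ with diagonal $\alpha_1,\dots,\alpha_\ell$ and all subdiagonal entries equal to $\gamma$.
\end{defn}

\begin{lem}\label{lem:chain}
For each chain there are linear maps $\In$ and $\Out$ from the polynomials of degree less than $\ell$ to $\mathbb C^\ell$, with $\In(1)=e_1$ and $\Out(1)=e_\ell$, such that
\[
\Out(g)^T(\lambda-H)^{-1}\In(f)=\gamma^{\ell-1}\,\frac{f(\lambda)g(\lambda)}{\chi(\lambda)}\qquad\text{if }\ \deg f+\deg g<\ell .
\]
Both $\In(f)$ and $\Out(f)$ have norm at most $\big(\gamma(1+\max|\alpha_j|)\big)^{\deg f}\|f\|$.
\end{lem}

\Proof Let $\phi_s=\prod_{j\le s}(\lambda-\alpha_j)$ and $\psi_t=\prod_{j>\ell-t}(\lambda-\alpha_j)$. For $s+t<\ell$, the entry $(\ell-t,1+s)$ of $(\lambda-H)^{-1}$ is $\gamma^{\ell-1-s-t}\phi_s\psi_t/\chi$. So we put $\In(\phi_s)=\gamma^se_{1+s}$ and $\Out(\psi_t)=\gamma^te_{\ell-t}$. The bound follows by induction from $\lambda\phi_s=\phi_{s+1}+\alpha_{s+1}\phi_s$ and the analogous identity for $\psi_t$. \QED

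\begin{theo}\label{thm:special}
For each $n$ let a list of $N$ numbers in $|\lambda|\le\rho$ be given, and suppose that all limit distributions satisfy $U^\nu\le U$. There is a constant $C$ such that for each $\delta\in(0,\frac14)$ and all $n\geq n_0(\delta)$, the list is the spectrum of a matrix $T_n+B_n$, where $\|B_n\|\le C$ and $B_n$ has depth at most $C\delta n$. In the local case $B_n$ has radii with $\max r_n(x)\le C\delta n$ and $\sum r_n(x)\le C\delta n^d$.
\end{theo}

\Proof Here $C$ is independent of $\delta$, while the constants in $O(\cdot)$ may depend on it. Let $n'=\lfloor(1-\delta)n\rfloor$. Select $N'$ entries of each list in such a way that the limit distributions are unchanged; a uniformly random selection does this by the law of large numbers. Let these entries be the zeros of $q_0$. Take $E_n$ from Proposition \ref{prop:feedback}, and choose integers $\ell=\ell_n$ with
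\[
\ell\ge E_n,\qquad \ell/n\to\infty,\qquad \ell=o(N).
\]
This is possible because $d\ge2$. Let $\ell$ further entries be the zeros of $q_1$. We obtain $\omega$, $X$ and $\chi$, and the zeros of $\chi$ are bounded by $16e^4\rho^2$.

\smallskip
\emph{The matrix.} Split $\Gamma$ into patches $\Gamma^1,\dots,\Gamma^P$ of diameter at most $\delta n$, and let $L$ be a large integer. Both $P$ and $L$ depend only on $\delta$. Using entries of the list not yet used as zeros, form monic polynomials $s_1,\dots,s_P$ of degree $L$ and $t_1,\dots,t_P$ of degree $L+m+1$.

Define a matrix $\tilde A$ on $\Lambda_n$ as follows. On $\Lambda_{n'}$ it equals $A$. On disjoint sets of sites in the layer $\Lambda_n\setminus\Lambda_{n'}$ it has a \emph{main} chain with polynomial $\chi$ and gain $\gamma=(6\rho)^5$, and, for each $i$, an \emph{incoming} chain with polynomial $s_i$ and an \emph{outgoing} chain with polynomial $t_i$, both of gain $1$. These occupy $o(N)$ sites. The remaining sites are uncoupled, and their diagonal entries are the remaining entries of the list. Finally there are four couplings, each multiplied by $\gamma^{-(\ell-1)/4}$:
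\begin{enumerate}\itemsep0pt
\item The first row of incoming chain $i$ has the entries $\omega(y)$ in the columns $y\in\Gamma^i$.
\item The last column of incoming chain $i$ has the entries $\In(s_i)$ in the rows of the main chain.
\item The first row of outgoing chain $j$ has the entries $\Out(t_j)$ in the columns of the main chain.
\item Row $x\in\Gamma^j$ has the entries $\Out(X_x)$ in the columns of outgoing chain $j$.
\end{enumerate}
In 2 and 3 the maps $\In$ and $\Out$ belong to the main chain. In 4 the map $\Out$ belongs to outgoing chain $j$, and $X_x$ is the component of $X$ at $x$. Put $B_n=\tilde A-T_n$.

\smallskip
\emph{The spectrum.} The block of $\tilde A$ formed by the chains is triangular, with characteristic polynomial $\chi\prod_is_it_i$. Eliminate it from $\lambda-\tilde A$. By Lemma \ref{lem:chain}, for $x\in\Gamma^j$ and $y\in\Gamma^i$ the entry $(x,y)$ of $\lambda-A$ is decreased by
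\[
\gamma^{-(\ell-1)}\cdot\frac{X_x}{t_j}\cdot\frac{\gamma^{\ell-1}\,t_j\,s_i}{\chi}\cdot\frac1{s_i}\cdot\omega(y)=\frac{X_x\,\omega(y)}{\chi}.
\]
By (\ref{eq:closed}), the characteristic polynomial of $\tilde A$ is $q_0q_1\prod_is_it_i$ times the factors of the uncoupled sites. Its zeros are exactly the given list.

\smallskip
\emph{The norm and depth.} The matrix $A$ and the chains have norm at most $C$. The polynomials $s_i$, $t_j$ and $X_x$ have degree $O(n)$. So before the rescaling, each of the four couplings has norm at most $(2\rho)^\ell e^{E_n+O(n)}\le(6\rho)^\ell$ for large $n$. After it, each has norm at most $1$. Thus $\|B_n\|\le C$. The nonzero rows and columns of $B_n$ lie in $\Gamma$ or in the layer, so the depth is at most $C\delta n$.

\smallskip
\emph{The radii.} In the local case we must also position the chains. Choose $P+1$ disjoint lattice cubes of side $o(n)$ in the layer, one for the main chain and one within $C\delta n$ of each patch. Lay the main chain, and the last $m+1$ sites of each outgoing chain, along nearest-neighbor paths in their cubes. Call the other $2PL$ sites of the chains \emph{relays}. Since $\partial\Omega$ is connected, for $L$ large we can place the relays so that they lead, in steps of length at most $C\delta n$, from each patch to the main cube and from the main cube to the cube of each patch.

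Give radius $C\delta n$ to the relays and to the sites of $\Gamma$, radius $r_0$ to the other sites of the layer, and radius $0$ to all others. Each entry of the four couplings joins a relay or a site of $\Gamma$ to a site at distance at most $C\delta n$. The same is true of the entries of $B$, and of the links in the chains that involve a relay. Every other nonzero entry of $B_n$ has length at most $r_0$ and an end in the layer. The sum of the radii is at most $C\delta n^d+O(n)$. \QED

\section{Eigenvalues of $A_n$}\label{chap:spectrum}

The main result now follows from Proposition \ref{prop:upper} and Theorem \ref{thm:special}.

\begin{theo}\label{thm:main}
Let $d\ge2$, let $\Omega\ni 0$ be bounded, open and convex, and let $0$ be an interior point of the convex hull of the stencil. For each $n$ let $\mathcal L_n$ be a list of $|\Lambda_n|$ complex numbers, bounded independently of $n$.

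\smallskip\noindent
i: There is a boundary condition such that $\mathcal L_n$ is the spectrum of $A_n$, with algebraic multiplicities, for all $n$, if and only if every limit distribution $\nu$ of the $\mathcal L_n$ satisfies $U^\nu\le U_\per$.

\smallskip\noindent
ii: There is a local boundary condition with this property if and only if every limit distribution satisfies $U^\nu\le U_\loc$.
\end{theo}

\Proof Necessity is Proposition \ref{prop:upper}. For sufficiency, apply Theorem \ref{thm:special} with $\delta=\delta_n\to0$ so slowly that $n\ge n_0(\delta_n)$ for large $n$. For the finitely many remaining $n$, Definition \ref{def:bc} imposes no restriction and we take $A_n$ diagonal. \QED

In particular, the possible limit distributions of the eigenvalues form the convex set
\[
\mathcal M(U)=\{\nu:\ U^\nu\le U\}.
\]

\Remark Both parts fail for $d=1$. Let $a=z+z^{-1}$ and let the layer have $w$ sites. It is joined to the interior by four entries. Expanding in these, we see that $\det(\lambda-A_n)$ is a combination of at most $16$ minors of the interior block, with coefficients that are polynomials of degree at most $w$. It therefore lies in a linear space of dimension at most $16(w+1)$ that depends only on the layer. A generic small perturbation of the spectrum of $T_n$ avoids all these spaces with $w<N/20$ when $n$ is large.

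\Remark The bound $o(n)$ on the depth cannot be improved. For any $\epsilon_n\to0$, the eigenvalues of $T_n+\epsilon_n$ satisfy the hypothesis of part ii. They force $\tr B_n=\epsilon_nN$, so the layer must contain at least a constant times $|\epsilon_n|N$ sites. Nor can the range be bounded, since that would leave only $o(N)$ free entries to place $N$ eigenvalues.

\medskip
Depth can, however, be traded for size of the entries.

\begin{theo}
Under the hypotheses of Theorem \ref{thm:main}, the condition in part i is also equivalent to the following. For all large $n$, $\mathcal L_n$ is the spectrum of $T_n+B_n$, where $B_n$ has depth independent of $n$ and $\|B_n\|\le e^{o(n)}$.
\end{theo}

\Proof For such $B_n$, expand $\det(\lambda-T_n-B_n)$ in the minors of $B_n$. There are $e^{o(N)}$ nonzero minors, each of size at most $e^{o(N)}$. Lemma \ref{lem:szego} then gives the bound of Proposition \ref{prop:upper}, and so $U^\nu\le U_\per$.

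Conversely, take $n-n'$ to be a constant so large that $\ell=N-N'$ is at least $2m+2$ and at least $n^{d-1}$. Split the list in any way into the zeros of $q_0$ and $q_1$. Proposition \ref{prop:feedback} gives $\|X\|\le e^{o(N)}$, and the zeros of $\chi$ are at most $e^{o(n)}$. Fill the layer with one chain with polynomial $\chi$ and gain $\gamma$. Put $\omega^T$ in its first row, and put $\gamma^{1-\ell}\Out(X_x)^T$ in row $x\in\Gamma$. By Lemma \ref{lem:chain} and (\ref{eq:closed}), the spectrum is $\mathcal L_n$. The last coupling has norm at most $\gamma^{-\ell/2}e^{o(N)}$, which is at most $1$ for a suitable $\gamma=e^{o(n)}$. \QED

\section{Applications}\label{chap:applications}

We keep the hypotheses of Theorem \ref{thm:main}, and boundary conditions are as in Definition \ref{def:bc}.

\subsection*{Periodic Boundary Conditions}

Call $a$ \emph{reciprocal} if $a_{-k}=a_k$, that is, if $T_n$ is complex symmetric. Then $R$ is even and convex in $\mu$, and so $U_\loc=U_\per$. Part ii of the next statement is the known regime of \cite{Ledermann,Tilli,GS}. We include it for comparison.

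\begin{cory}\label{cor:periodic}
i: Some local boundary condition has limit distribution $\nu_\per$ if and only if $U_\loc=U_\per$. In that case, on a box, some local boundary condition has exactly the periodic eigenvalues for every $n$.

\smallskip\noindent
ii: If $a(\T^d)$ has zero area and connected complement, every boundary condition has limit distribution $\nu_\per$.

\smallskip\noindent
iii: If $a(\T^d)$ has positive area, then for some boundary condition a fixed number is an eigenvalue of algebraic multiplicity at least $\kappa N$ for all large $n$, where $\kappa>0$. If $U_\loc=U_\per$, this boundary condition can be taken local.
\end{cory}

\Proof Part i is Theorem \ref{thm:main} together with $U_\loc\le U_\per$. In part ii, Lemma \ref{lem:outside} gives $U^\nu=U_\per$ almost everywhere, so $\nu=\nu_\per$.

In part iii, Sard's theorem gives a point at which $\theta\mapsto a(e^{i\theta})$ is a submersion. Hence $\nu_\per$ dominates a positive multiple of area on some disc. Move that part of $\nu_\per$ to the center of the disc. By the sub-mean value property this does not raise the potential anywhere. Apply Theorem \ref{thm:main} to lists that converge to the new measure and contain the center with the corresponding multiplicity. \QED

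\subsection*{Leading Eigenvalues}

The stability of $\dot u=A_nu$ is decided by the largest real part $\alpha(A_n)$ of an eigenvalue. Put
\[
\alpha_\per=\max_{\T^d}\re a,\qquad \alpha_*(U)=\min_{\nu\in\mathcal M(U)}\ \max_{\zeta\in\supp\nu}\re\zeta .
\]
The set $\mathcal M(U)$ is nonempty, since it contains the limit distributions of $T_n$. Its members are supported in a fixed disc by Lemma \ref{lem:outside}, and it is weakly closed by the last step of the proof of Proposition \ref{prop:upper}. The inner maximum is lower semicontinuous in $\nu$, so the minimum is attained.

\begin{cory}\label{cor:leading}
In both cases, the numbers that occur as $\lim\alpha(A_n)$ for an allowed boundary condition are exactly those in $[\alpha_*(U),\infty)$.
\end{cory}

\Proof Every point in the support of a limit distribution is a limit of eigenvalues, so no smaller number occurs. Given $\alpha\ge\alpha_*(U)$, take lists that lie in the support of a minimizing $\nu$ and converge to $\nu$. Replace one entry by $\alpha$, and apply Theorem \ref{thm:main}. \QED

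For the discrete Laplacian $a=\sum_j(z_j+z_j^{-1}-2)$, the only constraint on bounded lists is that they converge to $\nu_\per$. Its Dirichlet eigenvalues come within $O(n^{-2})$ of zero. Yet for any positive $\epsilon_n\to0$, however slowly decreasing, there is a local boundary condition under which the whole spectrum is real and less than $-\epsilon_n$.

It was shown in \cite{VHB} that a boundary condition can make a system unstable although the periodic system is stable. The reverse is familiar for non-reciprocal systems, where the growing waves are all carried toward one side. We show that it also occurs for reciprocal ones.

\begin{theo}\label{thm:stabilize}
Let $a$ be reciprocal. Suppose that $\re a(e^{i\theta})$ attains its maximum at exactly two points $\pm\theta_0$, and that the gradient $v$ of $a(e^{i\theta})$ at $\theta_0$ is not zero. Then there is a local boundary condition with $\lim\alpha(A_n)<\alpha_\per$.
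\end{theo}

\Proof Choose two vectors of a basis of $\Z^d$, neither of them orthogonal to $v$. The circles they span in $\T^d$ meet only at $0$, so one of them misses $2\theta_0\neq0$. Call that vector $k$. Then no circle $\theta+\R k$ contains both $\theta_0$ and $-\theta_0$.

For $\theta\in\T^d$ consider the Laurent polynomial $b_\theta(\zeta)=a(e^{i\theta_1}\zeta^{k_1},\dots,e^{i\theta_d}\zeta^{k_d})$. The eigenvalue distributions of its Toeplitz matrices converge to a measure $\nu_\theta$, by \cite{Hirschman}, or trivially if the matrices are triangular. The proof of Proposition \ref{prop:upper} is valid in dimension one, and gives
\[
U^{\nu_\theta}(\lambda)\le\frac1{2\pi}\int_0^{2\pi}\log|\lambda-b_\theta(e^{it})|\,dt .
\]
So $\nu=\int\nu_\theta\,d\theta$ satisfies $U^\nu\le U_\per=U_\loc$.

For real $s$, the Toeplitz matrices of $b_\theta(\zeta)$ and $b_\theta(e^s\zeta)$ are conjugate by a diagonal matrix. Taking numerical ranges, we see that the support of $\nu_\theta$ lies in the half-plane
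\[
\re\lambda\le\beta(\theta,s)=\max_t\,\re b_\theta(e^{s+it}).
\]
If the circle through $\theta$ misses $\pm\theta_0$, then $\beta(\theta,0)<\alpha_\per$. Otherwise it contains exactly one of these points. There $\partial_tb_\theta=\pm k\cdot v$ is nonzero and purely imaginary, so $\partial_s\re b_\theta\ne0$ by the Cauchy--Riemann equations. Hence $\beta(\theta,s)<\alpha_\per$ for small $s$ of the appropriate sign. By continuity and compactness, $\sup_\theta\inf_s\beta(\theta,s)<\alpha_\per$. Thus $\alpha_*(U_\loc)<\alpha_\per$, and Corollary \ref{cor:leading} applies. \QED

An example is $a(e^{i\theta})=-\cos^2\theta_1+i\cos\theta_1+\cos\theta_2-1+\epsilon$, with $\theta_0=(\pi/2,0)$. For small $\epsilon>0$, a positive fraction of the periodic modes grow exponentially. Under a suitable local boundary condition, on any convex domain, all eigenvalues stay a fixed distance to the left of the imaginary axis for large $n$.

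\subsection*{Kronecker Sums of Tridiagonal Matrices}

Finally we return to the higher dimensional systems mentioned in \cite{VHB}. Let
\[
a(z)=a_0+\sum_{j=1}^d\big(\sigma_jz_j^{-1}+\tau_jz_j\big),\qquad\sigma_j\tau_j\ne0 .
\]
On a box, $T_n$ is a Kronecker sum of tridiagonal matrices, and its spectrum is the Minkowski sum of their spectra. The limit distribution $\nu_0$ is that of $a_0+\sum_j2\sqrt{\sigma_j\tau_j}\cos\theta_j$. The symbol is invariant under $z_j\mapsto\sigma_j/(\tau_jz_j)$. So the convex function $R(\lambda,\cdot)$ is symmetric about the point $\mu_j=\frac12\log|\sigma_j/\tau_j|$ and is minimal there. It follows that $U_\loc=U^{\nu_0}$, and there is a dichotomy.

Suppose first that all products $\sigma_j\tau_j$ have the same argument, as for an advection-diffusion stencil with fixed positive $\sigma_j$ and $\tau_j$. Then $\nu_0$ lives on a segment. By Lemma \ref{lem:outside} it is the limit for every local boundary condition on every convex domain.

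Otherwise the support of $\nu_0$ has positive area. As in Corollary \ref{cor:periodic}, a local boundary condition can then move a positive fraction of the eigenvalues to one point. For instance, let $a(e^{i\theta})=2\cos\theta_1+2i\cos\theta_2$. At $\lambda=s+it$ with $|\lambda|<2$, the density of $\nu_0$ is
\[
\frac1{\pi^2\sqrt{(4-s^2)(4-t^2)}}\ \ge\ \frac1{\pi^2\,(4-|\lambda|^2/2)} .
\]
The right side is radial, and its mass on this disc is $\frac2\pi\log2>0.44$. Moving that mass to the origin does not raise the potential. So on a large square, some local boundary condition makes more than $44\%$ of the eigenvalues exactly zero.

\end{document}
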